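# Separate Estimation Suffices for Learning Sparse Changes between Dense Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a sparse change $\Delta=\Omega_d-\Omega_c$ between two $p$-dimensional Gaussian graphical models from $n$ samples of each. Work on this problem starts from the premise that fitting the models separately and subtracting requires both to be sparse. We show that it does not. We construct a one-sample statistic $\mathcal B$, computable in polynomial time, such that $\mathcal B(\mathbf X_d)-\mathcal B(\mathbf X_c)$ has entrywise error $O(\sqrt{\log p/n}+s\log p/n)$ for every pair of well-conditioned models whose changes involve $s$ nodes. Over this class a single precision matrix cannot in general be estimated consistently, but the two biases cancel. The rate is minimax even among estimators that use both samples jointly. A convex variant needs no eigenvalue condition. We also exhibit a class of changes on which joint estimation is consistent and no difference of one-sample statistics is.

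## 1 Introduction

Many studies in neuroscience and genomics ask which interactions differ between two conditions. Each network may be dense while the list of differences is short.

We consider this question for Gaussian graphical models (GGMs). Two independent data matrices $\mathbf X_c,\mathbf X_d\in\mathbb R^{n\times p}$ have i.i.d. rows from $N(0,\Sigma_c)$ and $N(0,\Sigma_d)$. With $\Omega=\Sigma^{-1}$, the target is

$$\Delta=\Omega_d-\Omega_c. \tag{1.1}$$

Unknown means can be removed at the cost of one row. If the sample sizes differ, we truncate the larger sample.

The obvious method estimates each precision matrix from its own sample and subtracts. Errors made on a dense network are expected to survive the subtraction, and this is the standard motivation for *direct* estimators, which fit $\Delta$ to both samples at once [1, 2, 3].

The DIFFEE estimator of Wang, Sekhon and Qi [4] has an unusual place in this literature. It aims to allow dense networks, but its speed comes from processing the samples separately and thresholding the difference. Its proof shows that each half is accurate. For that it assumes approximately sparse covariances and precision matrices with bounded row $\ell_1$ norms. Without such assumptions it can miss even a single change (Example 3.1).

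We show that this architecture works without any sparsity of the individual models, provided the one-sample statistic is designed for subtraction. We call the result PADEE, for **PAD**ded **E**lementary **E**stimator.

- **Bias cancellation:** Each half may have a bias of constant order, but the two biases agree up to $O(s\log p/n)$. No incoherence or irrepresentability condition is needed. (Section 2.5)
- **Separate computation:** Each sample is processed once, in polynomial time, without access to the other. Thus $K$ fits give all pairwise comparisons of $K$ conditions. (Sections 2.3 and 2.4)
- **Optimal rate:** No estimator, direct or not, has a better worst-case entrywise rate. (Section 3.2)
- **The cost of separation:** Separate estimation must pay the term $s\log p/n$ even on a class where direct estimation avoids it. (Section 3.2)

## 2 Method

The question behind this section is: *can two inconsistent estimates have a difference that is minimax optimal?*

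*Notations:* The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_0$ counts nonzero entries, and $|||\cdot|||_\infty$ is the largest row $\ell_1$ norm. The *changed nodes* are the indices of the nonzero rows of $\Delta$, and $s\ge1$ bounds their number. We write $k=\|\Delta\|_0$ and

$$\eta=\sqrt{\log p/n}.$$

Constants $c,C>0$ depend only on the parameter $\kappa\ge1$ of Section 2.3. Throughout, $p\ge2$ and $n\ge C\log p$.

### 2.1 Background: Elementary Estimators and Separable Proxies

An elementary estimator [5] replaces the backward mapping $\widehat\Sigma\mapsto\widehat\Sigma^{-1}$ by a proxy that exists when $p>n$, and then soft-thresholds it. For change estimation [4] this reads

$$\widehat\Delta=\operatorname{soft}_{\lambda_n}(\mathcal B^*),\qquad \operatorname{soft}_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+ . \tag{2.1}$$

Its guarantees follow from a bound on $\|\mathcal B^*-\Delta\|_\infty$. We call a proxy **separable** if

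$$\mathcal B^*=\mathcal B_d(\mathbf X_d)-\mathcal B_c(\mathbf X_c)$$

for two possibly randomized one-sample maps.

### 2.2 Previous Estimators for Change Estimation

**Direct estimators:** Diff-CLIME [1] and the D-trace lasso [2] solve a regularized form of $\Sigma_c\Delta\Sigma_d=\Sigma_c-\Sigma_d$. Their entrywise bounds require mutual incoherence and irrepresentability, respectively. Later work gives nonconvex penalties [6], minimax Frobenius rates under eigenvalue and norm bounds [7], and debiasing when a column of the inverse Hessian can be estimated [8]. Density ratio estimation [3] also uses both samples jointly.

**Separable estimators:** DIFFEE applies the map $[T_v(\widehat\Sigma)]^{-1}$ to each sample, where $T_v$ soft-thresholds at level $v$. One can also subtract two sparse precision estimates, such as those of [9]. Every analysis of this kind known to us bounds the two errors individually.

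### 2.3 Proposed Method: PADEE

The two analysts agree on $n$ and on a number $\kappa$ for which one of the following holds. The second condition implies the first.

**(C-Diag):** All diagonal entries of $\Sigma_c,\Sigma_d,\Omega_c,\Omega_d$ are at most $\kappa$.

**(C-Eigen):** All eigenvalues of $\Sigma_c$ and $\Sigma_d$ lie in $[1/\kappa,\kappa]$.

**(1) Padded program:** Given one sample $\mathbf X$, draw an independent $\xi\sim N(0,I_n)$. Let $Y=[\xi,\mathbf X]$, with columns indexed by $0,\dots,p$, and let $\widehat\Gamma=Y^TY/n$. For $a\in\mathbb R^p$ and $\tau\ge0$ define

$$V(a,\tau)=\sup_\theta\Big\{2\tau\theta_0+2a^T\theta_{1:p}-\theta^T\widehat\Gamma\theta-2\sum_{l=1}^p\rho(\theta_l)\Big\}. \tag{2.2}$$

Put $m=\lfloor10^{-4}n/\log p\rfloor$. We use three penalties.

| Penalty | $\rho(x)$ | Constraint |
|---|---|---|
| MCP [10] | $\int_0^{\lvert x\rvert}(\lambda-\frac{y}{4\kappa})_+\,dy$, with $\lambda=40\kappa^2/\sqrt m$ | $\lVert\theta_{1:p}\rVert_0\le m$ |
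| $\ell_0$ | $(8\kappa/m)\mathbf 1\{x\ne0\}$ | $\lVert\theta_{1:p}\rVert_0\le m$ |
| $\ell_1$ | $\lambda\lvert x\rvert$, with $\lambda=13\kappa\eta$ | none |

**(2) Calibration:** Without penalty or sampling error, $V(a,\tau)$ would equal $\tau^2+a^T\Omega a$. We record how much padding raises the value to a fixed level:

$$t(a)=\sup\{t\in[2\kappa,5\kappa]:V(a,\sqrt t)\le4\kappa\},\qquad\sup\emptyset:=2\kappa. \tag{2.3}$$

**(3) Proxy backward mapping:** Ideally $t(a)=4\kappa-a^T\Omega a$, so we polarize:

$$\mathcal B(\mathbf X)_{ij}=t\Big(\frac{e_i-e_j}2\Big)-t\Big(\frac{e_i+e_j}2\Big). \tag{2.4}$$

There is also a faster column version. Let $\widehat\theta$ solve the MCP program at $a=e_j/2$ and $\tau=\sqrt{t(a)}$. The $j$th column of $\mathcal B^{\rm col}(\mathbf X)$ is $2\tau\widehat\theta_{1:p}/\widehat\theta_0$, or zero if $\widehat\theta_0=0$.

> **Algorithm 1: PADEE**
> **Input:** $\mathbf X_c$, $\mathbf X_d$, $\kappa$, $\lambda_n$.
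> 1. For each sample separately, compute $\mathcal B$ by (2.2)–(2.4).
> 2. Output $\widehat\Delta=\operatorname{soft}_{\lambda_n}(\mathcal B(\mathbf X_d)-\mathcal B(\mathbf X_c))$.

Padding is used for the following reason. Suppose the changed nodes and the support of $a$ are left unpenalized. Then the law of (2.2) depends on the condition and on $\tau$ only through one scalar, which is $\tau^2$ plus a quadratic form in $a$ (Lemma A.4). Calibration brings that scalar to the same value in both conditions. The unestimable part of the network then distorts both answers equally.

Without $\xi$, the loss in (2.2) is that of Liu and Luo [11], and its $\ell_1$ version is dual to the program of Javanmard and Montanari [12]. Artificial noise variables have been used to tune variable selection [13]. The new element is their use to equalize the biases of two separate fits.

### 2.4 Analysis of Computational Complexity

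**Proposition 2.1.** *Under (C-Eigen), with probability at least $1-2e^{-cn}$, the MCP statistics $\mathcal B$ and $\mathcal B^{\rm col}$ can be computed to entrywise accuracy $1/n$ in $O(np^3\log^2n)$ and $O(np^2\log^2n)$ arithmetic operations, respectively.*

*Proof.* See Section A.4. □

DIFFEE costs $O(np^2+p^3)$. So the column version is asymptotically faster when $p\gg n\log^2n$, and the full version is slower. With the $\ell_1$ penalty, each $t(a)$ is found by one second-order cone program (Section A.5). We claim no efficient algorithm for the $\ell_0$ penalty.

### 2.5 Statistical Guarantees of PADEE

**Theorem 2.2.** *Use the MCP penalty under (C-Eigen), or the $\ell_0$ penalty under (C-Diag). Then*

$$\big\|\mathbb E\mathcal B(\mathbf X_d)-\mathbb E\mathcal B(\mathbf X_c)-\Delta\big\|_\infty\le C\,\frac{s\log p}n, \tag{2.5}$$

*and, with probability at least $1-Cp^{-2}$,*

$$\big\|\mathcal B(\mathbf X_d)-\mathcal B(\mathbf X_c)-\Delta\big\|_\infty\le C\Big(\sqrt{\frac{\log p}n}+\frac{s\log p}n\Big). \tag{2.6}$$

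*Proof.* See Section A.3. □

The map $\mathcal B$ does not depend on $s$ or on the model with which it will be compared.

**Theorem 2.3.** *Under (C-Eigen), with probability at least $1-Cp^{-2}$,*

$$\|\mathcal B^{\rm col}(\mathbf X_d)-\mathcal B^{\rm col}(\mathbf X_c)-\Delta\|_\infty\le C\sqrt{s\log p/n}.$$

*Proof.* See Section A.4. □

The convex version needs neither eigenvalue bounds nor exact sparsity.

**Theorem 2.4.** *Use the $\ell_1$ penalty under (C-Diag). With probability at least $1-Cp^{-2}$,*

$$\|\mathcal B(\mathbf X_d)-\mathcal B(\mathbf X_c)-\Delta\|_\infty\le C\eta\Big(1+\min\big\{|||\Delta|||_\infty+\eta\|\Delta\|_1,\ |||\Omega_c|||_\infty+|||\Omega_d|||_\infty\big\}\Big).$$

*Proof.* See Section A.5. □

The first term in the minimum gives the rate $\eta$ of [1] for bounded $\|\Delta\|_1$, without incoherence. The second gives the rate of [4, Corollary 2.2], without sparse covariances.

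**Corollary 2.5.** *Let $\lambda_n$ be at least the high-probability bound in one of Theorems 2.2–2.4, and apply (2.1) to the corresponding proxy. On that event, $\widehat\Delta$ has no false nonzero entry, it has the correct sign wherever $|\Delta_{ij}|>2\lambda_n$, and*

$$\|\widehat\Delta-\Delta\|_\infty\le2\lambda_n,\qquad\|\widehat\Delta-\Delta\|_F\le2\sqrt k\,\lambda_n,\qquad\|\widehat\Delta-\Delta\|_1\le2k\lambda_n .$$

*Proof.* This is the thresholding step of [4, 5]. Soft-thresholding removes every entry with $\Delta_{ij}=0$ and moves the others by at most $\lambda_n$. □

In particular, $O(s\log p)$ samples recover all changes whose size is bounded below by a constant.

## 3 Limits of Separate Estimation

### 3.1 Cancellation Is Not Automatic

**Example 3.1.** Let $p\ge n\to\infty$, and let DIFFEE's threshold satisfy $C\eta\le v\to0$. Put $\beta=v^{2/3}$ and $N=\lfloor1/(2\beta^2)\rfloor$. Let $x_1\sim N(0,\nu)$ and, for $l\ge2$,

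$$x_l=\beta x_1\mathbf 1\{l\le N+1\}+w_l,$$

with independent standard normal $w_l$. Only $\Omega_{11}=1/\nu+N\beta^2$ depends on $\nu$. Take $\nu_c=3/2$ and $\nu_d=1/2$. Then (C-Eigen) holds with an absolute constant, and the only change is $\Delta_{11}=4/3$.

With probability tending to one, $\|\widehat\Sigma-\Sigma\|_\infty\le v/2$. Since $\beta^2\ll v\ll\beta$, the only nonzero off-diagonal entries of $T_v(\widehat\Sigma)$ are then $N$ entries $\nu\beta(1+o(1))$ in the first row, and their transposes. The Schur complement gives

$$\big([T_v(\widehat\Sigma)]^{-1}\big)_{11}\to(\nu-\nu^2/2)^{-1}=8/3$$

in both conditions. So DIFFEE's estimate of $\Delta_{11}$ tends to zero in probability.

### 3.2 Lower Bounds

Let $\mathcal D(s)$ be the set of pairs satisfying (C-Eigen) for which $\Delta$ is diagonal, at most $s$ nodes change, and each changed node other than node 1 changes its variance by at least $1/4$.

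**Theorem 3.2.** *Let $\kappa\ge3$, $p\ge C$ and $3\le s\le p^{1/3}$.*

*(a) For every estimator there is a pair satisfying (C-Eigen), with $\|\Delta\|_0\le s$, on which its entrywise error is at least $c(\eta+\min\{s\eta^2,1\})$ with probability at least $1/8$. This holds even if $\Omega_c$ is known.*

*(b) For every separable proxy there is a pair in $\mathcal D(s)$ on which its entrywise error is at least $c\min\{s\eta^2,1\}$ with probability at least $1/8$.*

*(c) If $s\le n/\log p$, a direct estimator has entrywise error at most $C\eta$ on all of $\mathcal D(s)$, with probability at least $1-Cp^{-2}$.*

*Proof.* See Section A.6. □

Part (a) adapts the star construction of Ren, Sun, Zhang and Zhou [9]. It shows that (2.6) is minimax for $s\le\min\{p^{1/3},n/\log p\}$.

Now take $p\ge n^3$, $\eta\to0$ and $s=\lfloor n/\log p\rfloor$. Part (a) says that no estimator of one precision matrix is uniformly consistent under (C-Eigen). So the biases that cancel in (2.5) can indeed be of constant order. In the same regime, (b) and (c) say that direct estimation is consistent on $\mathcal D(s)$ and no separable proxy is.

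## 4 Conclusion

A sparse change between dense GGMs can be learned at the minimax entrywise rate by fitting each sample separately, subtracting and thresholding. The limit on this approach is the number of changed nodes, not the density of the networks. Our proofs use Gaussianity, a common sample size and a known bound $\kappa$. The proxy is computed iteratively, its constants are not optimized, and we have not evaluated it empirically.

## A Appendix: Proofs

### A.1 Useful Lemma

For one sample, write $\Gamma=\operatorname{diag}(1,\Sigma)$, $\|\theta\|_\Gamma^2=\theta^T\Gamma\theta$ and $u=(\tau,a)$. The matrix $Z=Y\Gamma^{-1/2}$ is standard Gaussian. All vectors $a$ below satisfy $\|a\|_0\le2$ and $\|a\|_1\le1$, so that $0\le a^T\Omega a\le\kappa$. Let $\mathcal E$ be the set of $Z$ for which

$$\tfrac34\|\theta\|_\Gamma^2\le\theta^T\widehat\Gamma\theta\le\tfrac54\|\theta\|_\Gamma^2\quad\text{whenever }\|\theta_{1:p}\|_0\le3m .$$

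For such $\theta$ and $Z,Z'\in\mathcal E$, factoring a difference of squares gives

$$|\theta^T(\widehat\Gamma-\widehat\Gamma')\theta|\le3\|\theta\|_\Gamma^2\|Z-Z'\|_F/\sqrt n. \tag{A.1}$$

**Lemma A.1.** *We have $\mathbb P(\mathcal E^c)\le2e^{-n/2000}$. If $\varphi(Z)$ is bounded by $C$ and $C/\sqrt n$-Lipschitz on $\mathcal E$, then $|\varphi-\mathbb E[\varphi\mathbf 1_{\mathcal E}]|\le C'\eta$ with probability at least $1-4p^{-4}$.*

*Proof.* The singular values of an $n\times d$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt d+x)$ with probability at least $1-2e^{-x^2/2}$ [14]. Whiten each of the at most $p^{3m}$ maximal coordinate sets. Apply this bound with $d\le3m+1$ and $x=\sqrt n/20$, and take a union bound.

For the second claim, extend $\varphi|_{\mathcal E}$ to a function with the same bound and Lipschitz constant. Its mean is within $C\,\mathbb P(\mathcal E^c)$ of $\mathbb E[\varphi\mathbf 1_{\mathcal E}]$. Gaussian concentration finishes the proof. □

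### A.2 Freeing a Few Coordinates

In Sections A.2 and A.3 the assumptions are those of Theorem 2.2. Let $U\subseteq\{1,\dots,p\}$ have $|U|\le m/2$, and let $P$ be its complement in $\{1,\dots,p\}$. Define $V^U$ and $t^U$ as in (2.2) and (2.3), but apply the penalty and the cardinality constraint only to $\theta_P$. Thus $V^\emptyset=V$.

**Lemma A.2.** *On $\mathcal E$, we have $V^U(a,\sqrt{t^U})=4\kappa$, and $V^U(a,\tau)\le4\kappa$ if and only if $\tau^2\le t^U$. Moreover,*

$$|V^U(a,\tau)-4\kappa|\ge\sqrt\kappa\,\big|\tau-\sqrt{t^U}\big|\qquad(\tau\ge0). \tag{A.2}$$

*If two such functions of $\tau$ differ by at most $\varepsilon$ on $[0,\sqrt{5\kappa}]$, their values of $t$ differ by at most $5\varepsilon$.*

*Proof.* The function $V^U(a,\cdot)$ is a supremum of affine functions, so it is convex. The choice $\theta=(4\tau/5,0)$ and the Cauchy–Schwarz inequality give

$$\tfrac45\tau^2\le V^U(a,\tau)\le\tfrac43(\tau^2+\kappa).$$

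Hence it reaches $4\kappa$ exactly once, at a point with $\tau^2\in[2\kappa,5\kappa]$. The chord from $0$ to that point has slope at least $(8\kappa/3)/\sqrt{5\kappa}\ge\sqrt\kappa$. Convexity now gives (A.2). For the last claim, (A.2) shows that the two roots differ by at most $\varepsilon/\sqrt\kappa$, and their sum is at most $2\sqrt{5\kappa}$. □

Let $\tau^2\le5\kappa$. Call $\theta$ *admissible* if it is feasible and its objective value is nonnegative. Zero and all maximizers are admissible. On $\mathcal E$, an admissible $\theta$ satisfies

$$2\sum_{l\in P}\rho(\theta_l)\le2\sqrt{6\kappa}\,\|\theta\|_\Gamma-\tfrac34\|\theta\|_\Gamma^2 .$$

Therefore

$$\|\theta\|_\Gamma\le7\sqrt\kappa,\qquad\sum_{l\in P}\rho(\theta_l)\le4\kappa. \tag{A.3}$$

Under (C-Eigen) this also gives $\|\theta\|_2\le7\kappa$.

**Lemma A.3.** *On $\mathcal E$, for $\tau^2\le5\kappa$, every maximizer has $\|\theta_P\|_0\le m/2$. Consequently $|t(a)-t^U(a)|\le C|U|\eta^2$.*

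*Proof.* For the $\ell_0$ penalty, the first claim follows from (A.3).

For MCP, write $\rho(x)=\lambda|x|-\chi(x)$. Here $\chi$ is convex, $\chi'(0)=0$, and $\chi'$ is $1/(4\kappa)$-Lipschitz. The objective is $-2(f(\theta)+\lambda\|\theta_P\|_1)$, where

$$f(\theta)=\tfrac12\theta^T\widehat\Gamma\theta-u^T\theta-\sum_{l\in P}\chi(\theta_l).$$

On each coordinate subspace covered by $\mathcal E$, the function $f$ is $1/(2\kappa)$-strongly convex and $2\kappa$-smooth. Define the proximal gradient map $\mathcal T$ by forming $y=2\kappa\theta-\nabla f(\theta)$, soft-thresholding $y_P$ at $\lambda$, and dividing by $2\kappa$.

Let $\theta$ be admissible, and let $J\subseteq P$ have $|J|\le m$. The union of $J$ and the support of $\theta$ is covered by $\mathcal E$, so

$$\|y_J\|_2\le\Big(2\kappa+\tfrac54\kappa+\tfrac1{4\kappa}\Big)7\kappa+1\le26\kappa^2<\lambda\sqrt{m/2}.$$

Hence at most $m/2$ coordinates of $y_P$ exceed $\lambda$ in absolute value, and $\|(\mathcal T\theta)_P\|_0\le m/2$. Apply the proximal descent inequality on the union of the supports of $\theta$ and $\mathcal T\theta$. It shows that $\mathcal T$ increases the objective by at least $2\kappa\|\mathcal T\theta-\theta\|_2^2$. Thus $\mathcal T$ preserves admissibility and fixes every maximizer. This proves the first claim.

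A maximizer for $V^U$ is therefore feasible for $V$. Also, every point feasible for $V$ is feasible for $V^U$. It follows that

$$0\le V^U-V\le2|U|\sup\rho\le C|U|\eta^2 .$$

Lemma A.2 gives the second claim. □

### A.3 Proof of Theorem 2.2

The main step is an exact identity in distribution.

**Lemma A.4.** *Let $U$ contain the changed nodes and the support of $a$. Put $\delta=a^T\Delta a$. For every $x\ge\kappa$, the variables $V_c^U(a,\sqrt x)$ and $V_d^U(a,\sqrt{x-\delta})$ have the same law.*

*Proof.* Write $\mathbf X_P=\mathbf X_UH^T+W$, where $H=-(\Omega_{PP})^{-1}\Omega_{PU}$. The rows of $W$ are i.i.d. $N(0,(\Omega_{PP})^{-1})$ and independent of $\mathbf X_U$. Since $\Delta$ is supported on $U\times U$, both $H$ and the law of $W$ are the same in the two conditions. By the Schur complement formula,

$$(\Sigma_{d,UU})^{-1}-(\Sigma_{c,UU})^{-1}=\Delta_{UU}. \tag{A.4}$$

Put

$$G=[\xi,\ \mathbf X_U(\Sigma_{UU})^{-1/2}],\qquad\alpha=(\tau,\ (\Sigma_{UU})^{-1/2}a_U),$$

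$$\psi=\big(\theta_0,\ (\Sigma_{UU})^{1/2}(\theta_U+H^T\theta_P)\big).$$

For fixed $\theta_P$, the vector $\psi$ ranges over all of $\mathbb R^{|U|+1}$. Hence

$$V^U=\sup_{\psi,\ \|\theta_P\|_0\le m}\Big\{2\alpha^T\psi-2(Ha_U)^T\theta_P-\frac1n\|G\psi+W\theta_P\|_2^2-2\sum_{l\in P}\rho(\theta_l)\Big\}.$$

The matrix $G$ is standard Gaussian and independent of $W$. By rotation invariance, the law of this expression depends on $\alpha$ only through

$$\|\alpha\|_2^2=\tau^2+a_U^T(\Sigma_{UU})^{-1}a_U .$$

By (A.4), this number is the same for the two variables in the statement. □

**Lemma A.5.** *We have $|\mathbb Et_c(a)-\mathbb Et_d(a)-a^T\Delta a|\le Cs\eta^2$.*

*Proof.* Note that $|\delta|\le\kappa$. If $s+2>m/2$, then $s\eta^2\ge c$ and the claim follows from boundedness.

Otherwise choose $U$ as in Lemma A.4 with $|U|\le s+2$. Lemmas A.1, A.2 and A.4 give, for $x\ge\kappa$,

$$|\mathbb P(t_c^U\ge x)-\mathbb P(t_d^U+\delta\ge x)|\le4e^{-n/2000}.$$

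Both variables lie in $[\kappa,6\kappa]$. Integrating in $x$ yields $|\mathbb Et_c^U-\mathbb Et_d^U-\delta|\le Ce^{-n/2000}$. Lemma A.3 and boundedness give $\mathbb E|t-t^U|\le Cs\eta^2+Ce^{-n/2000}$ in each condition. Finally, $e^{-n/2000}\le C\eta^2$. □

Apply Lemma A.5 to $a=(e_i\pm e_j)/2$ and subtract. This proves (2.5).

By (A.1) and (A.3), $V(a,\tau)$ is $C/\sqrt n$-Lipschitz in $Z$ on $\mathcal E$, uniformly for $\tau^2\le5\kappa$. By Lemma A.2, so is $t(a)$. Lemma A.1 and a union bound give $\|\mathcal B-\mathbb E\mathcal B\|_\infty\le C\eta$ with probability at least $1-Cp^{-2}$. This proves (2.6). □

### A.4 Proofs of Proposition 2.1 and Theorem 2.3

Work on $\mathcal E$, with MCP and $U=\emptyset$. Let $J$ be a coordinate set covered by $\mathcal E$. By strong convexity and smoothness, $\theta\mapsto(\mathcal T\theta)_J$ is a contraction on vectors supported in $J$, with factor $1-1/(4\kappa^2)$.

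Consider maximizers $\theta$ and $\theta'$ for $(u,Z)$ and $(u',Z')$, where $Z,Z'\in\mathcal E$. They are fixed points of their respective maps. Taking $J$ to be the union of their supports and using (A.1), we get

$$\|\theta-\theta'\|_2\le C\big(\|u-u'\|_2+\|Z-Z'\|_F/\sqrt n\big). \tag{A.5}$$

In particular, the maximizer is unique.

**Proof of Proposition 2.1.** Iterate $\mathcal T$ from zero. By the proof of Lemma A.3, all iterates are admissible and have $\|\theta_{1:p}\|_0\le m/2$. Let $J$ contain the supports of two consecutive iterates and of the maximizer. The contraction shows linear convergence, so $O(\log n)$ steps give the maximizer and the value to accuracy $c/n$. Each step costs $O(mp)$ once $\widehat\Gamma$ is formed.

Find $\sqrt{t(a)}$ by $O(\log n)$ steps of bisection. By (A.2), a comparison can be wrong only within $c/n$ of the root. There are $O(p^2)$ vectors $a$ for $\mathcal B$ and $p$ for $\mathcal B^{\rm col}$. The accuracy of the latter follows from (A.5) and (A.6) below. □

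**Proof of Theorem 2.3.** Let $a=e_j/2$, let $\tau=\sqrt{t(a)}$, and let $\theta$ be the maximizer. Since $\frac43\kappa\ge V(a,0)\ge4\kappa-2\tau\theta_0$,

$$\theta_0\ge\sqrt\kappa/2. \tag{A.6}$$

By (A.5), (A.6) and the Lipschitz property of $t$, the entry $\mathcal B^{\rm col}_{ij}$ is bounded and $C/\sqrt n$-Lipschitz on $\mathcal E$. By boundedness we may assume $h:=\sqrt s\,\eta\le1/2$.

Let $a'=a+he_i$, with corresponding $\tau',u',\theta'$. Admissible points have $\|\theta\|_2\le7\kappa$, so Lemma A.2 gives $|\tau'-\tau|\le Ch$. Both programs have value $4\kappa$. Inserting each maximizer in the other program gives

$$\theta^T(u'-u)\le0\le\theta'^T(u'-u).$$

Then (A.5) implies $|\theta_0(\tau'-\tau)+h\theta_i|\le Ch^2$. Hence

$$\mathcal B^{\rm col}_{ij}=\frac{t(a)-t(a')}h+O(h)\quad\text{on }\mathcal E.$$

Take expectations in both conditions and apply Lemma A.5 to $a$ and $a'$. The difference of the two values of $\mathbb E[\mathcal B^{\rm col}_{ij}\mathbf 1_{\mathcal E}]$ is

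$$\Delta_{ij}+h\Delta_{ii}+O(h+s\eta^2/h)=\Delta_{ij}+O(\sqrt s\,\eta).$$

Lemma A.1 and a union bound complete the proof. □

### A.5 Proof of Theorem 2.4

We use the convex form of Gordon's min-max theorem [15, Theorem II.1 and Eq. (21)]. Let $w$ and $v$ range over compact convex sets, and let $\Psi$ be continuous and convex-concave. For standard Gaussian $G,g,h$, put

$$\Phi=\min_w\max_v\{v^TGw+\Psi(w,v)\},\qquad\phi=\min_w\max_v\{\|w\|_2g^Tv+\|v\|_2h^Tw+\Psi(w,v)\}.$$

Then $\mathbb P(\Phi<b)\le2\mathbb P(\phi\le b)$ and $\mathbb P(\Phi>b)\le2\mathbb P(\phi\ge b)$ for all real $b$.

Fix $a$, put $\sigma=2\sqrt{\kappa/n}$, and define

$$q(y)=\min_{\|z\|_\infty\le\lambda}(a+y+z)^T\Omega(a+y+z),\qquad F(\Omega)=\mathbb E\,q(\sigma x),\quad x\sim N(0,\Sigma).$$

**Step 1: $t(a)=4\kappa-F(\Omega)+O(\eta)$ with probability at least $1-Cp^{-4}$.**

Let $K=\{\tau\}\times(a+[-\lambda,\lambda]^p)$ and $\ell(\theta)=\min_{y\in K}y^T\theta$. Then

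$$V=\sup_\theta\{2\ell(\theta)-\|Y\theta\|_2^2/n\}.$$

Optimizing over the scale of $\theta$ shows that $V\le4\kappa$ if and only if $\ell(\theta)\le\sigma\|Y\theta\|_2$ for all $\theta$. By the minimax theorem, this holds if and only if the nonnegative quantity

$$\Phi=\min_{\|w\|_2\le\sigma}\max_{\|v\|_2\le1}\{v^TZ^Tw+\ell(\Gamma^{-1/2}v)\}$$

vanishes. Equivalently, $Y^Tw\in K$ for some $\|w\|_2\le\sigma$. Maximizing $\tau\in[\sqrt{2\kappa},\sqrt{5\kappa}]$ under this constraint is the cone program of Section 2.4.

In the associated $\phi$, the best $w$ of length $\beta\sigma$ points along $-h$. Maximizing over $v$ gives

$$\phi=\min_{0\le\beta\le1}\Big(\min_{y\in K}\|\Gamma^{-1/2}y+\beta\sigma g\|_2-\beta\sigma\|h\|_2\Big)_+ .$$

Put $x=\Sigma^{1/2}g_{1:p}$. Then $\phi=0$ if and only if, for some $\beta\in[0,1]$,

$$(\tau+\beta\sigma g_0)^2+q(\beta\sigma x)\le\beta^2\sigma^2\|h\|_2^2. \tag{A.7}$$

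Letting $b\downarrow0$ in the comparison gives $\mathbb P(\Phi=0)\le2\mathbb P(\phi=0)$ and $\mathbb P(\Phi>0)\le2\mathbb P(\phi>0)$.

With probability at least $1-Cp^{-4}$,

$$2\sigma\|x\|_\infty\le\lambda,\qquad\sigma|g_0|+\big|\sigma^2\|h\|_2^2-4\kappa\big|+|q(\sigma x)-F|\le C\eta. \tag{A.8}$$

The bound on $|q(\sigma x)-F|$ holds because $\sqrt{q(\sigma x)}$ is $\sigma$-Lipschitz in $g$ and has median at most $\sqrt\kappa$. The other bounds are standard Gaussian and chi-square tails.

On (A.8), the convex function $\beta\mapsto q(\beta\sigma x)$ takes values in $[0,\kappa]$ on $[0,2]$, because $z=-\beta\sigma x$ is feasible. So for $\beta\in[0,1]$,

$$q(\sigma x)-q(\beta\sigma x)\le\kappa(1-\beta)\le4\kappa(1-\beta^2).$$

Thus $4\kappa\beta^2-q(\beta\sigma x)$ is largest at $\beta=1$. For large enough $C'$, inequality (A.7) is therefore solvable at $\tau^2=4\kappa-F-C'\eta$ and unsolvable at $\tau^2=4\kappa-F+C'\eta$. Both values lie in $[2\kappa,5\kappa]$, since $0\le F\le\kappa+C\eta$. The comparison inequalities and the convexity of $V(a,\cdot)$ prove Step 1.

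**Step 2: comparison of $F(\Omega_d)$ and $F(\Omega_c)$.**

Let $\Omega_r=\Omega_c+r\Delta$ for $r\in[0,1]$. By operator convexity of inversion, $\Sigma_r=\Omega_r^{-1}$ has diagonal entries at most $\kappa$.

The function $q$ is a squared $\Omega_r$-distance to a convex set. So its gradient is Lipschitz, and $0\preceq\nabla^2q\preceq2\Omega_r$ almost everywhere. Let $M=\mathbb E\nabla^2q(\sigma x)$, and let $y^*=a+\sigma x+z^*$ be the unique minimizing point. Use the envelope theorem, Gaussian integration by parts and $\dot\Sigma_r=-\Sigma_r\Delta\Sigma_r$ to get

$$\frac d{dr}F(\Omega_r)=\mathbb E[y^{*T}\Delta y^*]-\frac{\sigma^2}2\operatorname{tr}(\Delta\Sigma_rM\Sigma_r).$$

Since $0\preceq\Sigma_rM\Sigma_r\preceq2\Sigma_r$, the last term has absolute value at most $\sigma^2\kappa\|\Delta\|_1$. Also $\mathbb E\|y^*-a\|_\infty^2\le C\eta^2$. Expanding around $a$ and integrating in $r$ gives

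$$|F(\Omega_d)-F(\Omega_c)-a^T\Delta a|\le C\eta\,|||\Delta|||_\infty+C\eta^2\|\Delta\|_1 .$$

For the other term in the minimum, note that on (A.8)

$$a^T\Omega a-3\lambda\|\Omega a\|_1\le q(\sigma x)\le a^T\Omega a .$$

Hence $|F(\Omega)-a^T\Omega a|\le C\eta(1+|||\Omega|||_\infty)$ in each condition. Combine either bound with Step 1, polarize, and take a union bound. □

### A.6 Proof of Theorem 3.2

Put $r=\lfloor(s-1)/2\rfloor\ge s/4$, $h^2=\min\{\eta^2/12,1/(4r)\}$ and $N=\lfloor(p-1)/2\rfloor$. Let $D$ be diagonal with entries in $\{1,2\}$. Let $b=h\mathbf 1_T$ with $|T|=r$, and write

$$\Omega(\omega,b,D)=\begin{pmatrix}\omega&b^T\\b&D\end{pmatrix}.$$

All such matrices used below have eigenvalues in $[1/2,5/2]$.

**Lemma A.6.** *Let $T$ be a uniform $r$-subset of a set of at least $N$ indices on which $D$ equals a constant $d_0$. The mixture law of $n$ samples from precision matrix $\Omega(2,b,D)$ is within total variation $1/10$ of the law under $\Omega(2-rh^2/d_0,0,D)$.*

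*Proof.* In both models $x_1\sim N(0,\nu)$, with $\nu=(2-rh^2/d_0)^{-1}\le1$. Given $x_1$, the other coordinates have covariance $D^{-1}$ and mean $-D^{-1}bx_1$ or $0$. Under the second model, the likelihood ratios satisfy

$$\mathbb E[L_TL_{\tilde T}]=(1-2\nu h^2|T\cap\tilde T|/d_0)^{-n/2}\le e^{2nh^2|T\cap\tilde T|}\le p^{|T\cap\tilde T|/6}.$$

For independent $T$ and $\tilde T$ the overlap is hypergeometric. Comparing its moment generating function with the binomial one gives $1+\chi^2\le\exp(r^2p^{1/6}/N)$. This tends to $1$ as $p\to\infty$, because $r\le p^{1/3}$. □

**(a)** Fix $\Omega_c=\Omega(2,0,I)$. Let $\Omega_d$ be either $\Omega(2-rh^2,0,I)$ or $\Omega(2,b,I)$ with random $T$. The two values of $\Delta$ are at entrywise distance

$$\max\{h,rh^2\}\ge c(\eta+\min\{s\eta^2,1\}).$$

An estimator with less than half this error distinguishes the hypotheses. By Lemma A.6, the two error probabilities of any test sum to at least $9/10$.

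**(b)** Choose $D$ uniformly among matrices with exactly $N$ diagonal entries equal to $2$. Choose uniform $r$-subsets $T$ of $\{D=1\}$ and $T'$ of $\{D=2\}$. Let $D'$ equal $2$ on $T$, equal $1$ on $T'$, and agree with $D$ elsewhere. Given $D'$, the set $T$ is uniform in $\{D'=2\}$ by permutation symmetry. Consider four models:

$$A=\Omega(2,b,D),\qquad A'=\Omega(2,b,D'),$$

$$B=\Omega(2-rh^2,0,D),\qquad B'=\Omega(2-rh^2/2,0,D').$$

The pairs $(A,A')$, $(B,B')$, $(B,B)$ and $(B',B')$ lie in $\mathcal D(s)$. Indeed, each difference is diagonal on at most $2r+1$ nodes, and each swapped node changes its variance by at least $1/2-h^2/4$.

For a model $M$, let $f_M$ and $g_M$ be the $(1,1)$ entries of $\mathcal B_c$ and $\mathcal B_d$, each computed on a fresh sample from $M$. Suppose that the proxy has error at most $\varepsilon$ with probability at least $7/8$ throughout $\mathcal D(s)$. Then each of

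$$|g_{A'}-f_A|,\qquad|g_{B'}-f_B-rh^2/2|,\qquad|g_B-f_B|,\qquad|g_{B'}-f_{B'}|$$

exceeds $\varepsilon$ with probability at most $1/8$. Apply Lemma A.6 given $D$ to the third quantity, and given $D'$ to the fourth. It follows that each of $|g_B-f_A|$ and $|g_{A'}-f_{B'}|$ exceeds $\varepsilon$ with probability at most $1/8+1/10$.

Since $6/8+2/10<1$, all six bounds hold together with positive probability. But

$$g_{B'}-f_B=(g_{B'}-f_{B'})+(f_{B'}-g_{A'})+(g_{A'}-f_A)+(f_A-g_B)+(g_B-f_B).$$

Hence $rh^2/2\le6\varepsilon$, which proves (b).

**(c)** Use the first half of each sample to form a set $U$, consisting of node $1$ and all nodes whose sample variances differ by more than $1/8$. With probability at least $1-Cp^{-2}$, all sample variances are accurate to $1/32$. Then $U$ contains the changed nodes.

The matrix $\Sigma_d-\Sigma_c$ has rank at most $s$ and spectral norm at most $\kappa$. So its diagonal has $\ell_1$ norm at most $\kappa s$, and $|U|\le1+16\kappa s\le n/4$.

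On the remaining $n'\ge n/2$ rows, put $d=n'-|U|+1$ and $Q=d\,(\mathbf X_U^T\mathbf X_U)^{-1}$. Given $U$, the inverse Wishart identity says that $a^TQa$ has the law of $a^T(\Sigma_{UU})^{-1}a\cdot d/\chi^2_d$. Chi-square tails and polarization give $\|Q-(\Sigma_{UU})^{-1}\|_\infty\le C\eta$ with probability at least $1-Cp^{-2}$. By (A.4), the difference of the two matrices $Q$, extended by zeros, estimates $\Delta$ to accuracy $C\eta$. □
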